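# Induced proximal distances are Bregman, and dimension-free efficiency requires them

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficiency estimate of the interior proximal algorithm is proved by means of an induced proximal distance. We prove the converse. Let $d$ be a proximal distance that is positive off the diagonal. Suppose that the algorithm built on sums of copies of $d$ satisfies the estimate for all step sizes, with a constant that is additive over the blocks and vanishes at the solution. Then $d$ has an induced distance. Without further regularity, this distance is unique, is Bregman, and is the best constant up to a factor two. If $d$ has no induced distance, the constant grows at least linearly with the dimension, and in $\ell^2$ the rate itself fails. In a fixed dimension $n\ge3$, for $d$ continuous and strictly convex in its first variable, we show that local convergence of the cyclic proximal algorithm is equivalent to a local, rescaled form of the induced distance inequality.

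## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $f$ be a convex function to be minimized over $\overline C$. The *Interior Proximal Algorithm* (IPA) of Auslender and Teboulle [3] starts from $x^0\in C$ and computes

$$x^{k}\in\operatorname{Argmin}\{\lambda_kf(x)+d(x,x^{k-1})\mid x\in\overline C\},\qquad k=1,2,\dots,\tag{1}$$

where $\lambda_k>0$ and $d$ is a proximal distance (Definition 2.1). Its analysis asks for an *induced proximal distance*, that is, a function $H:C\times C\to\mathbb R_+$ that vanishes on the diagonal and satisfies

$$\forall a,b,c\in C,\qquad\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b).\tag{2}$$

One then obtains, for every $c\in C$, the efficiency estimate

$$f(x^k)-f(c)\le H(c,x^0)/\sigma_k,\qquad\sigma_k:=\lambda_1+\dots+\lambda_k.\tag{3}$$

This scheme covers the Euclidean distance [8], Bregman distances [5], certain $\varphi$-divergences [14] and certain second order homogeneous kernels [4].

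Alvarez, Correa and Maréchal [2] proved that $H$ is a Bregman distance when $d$ is $C^4$ and $H(x,\cdot)$ is $C^1$, and also when $H=d$ under $C^2$-type assumptions. Related characterizations are known for Riemannian gradient flows [1] and for projection rules [6]. These results start from a Lyapunov relation or from axioms. They do not tell us whether (2) is needed, since a distance that violates (2) might work equally well for another reason.

We show that (2) is needed. The main result, Theorem 3.1, concerns the sums $\sum_id(x_i,y_i)$ of any proximal distance that is positive off the diagonal. If (3) holds for all step sizes and all numbers of blocks, with a constant $\sum_iR(c_i,x_i^0)$ that vanishes at $x^0=c$, then $d$ has an induced distance $H$ and $R\ge H/2$. In particular, the classical restrictions on $\varphi$-divergences and on the logarithmic-quadratic kernel are necessary for such an estimate. Our examples choose the step sizes together with $f$, and this theorem makes no claim about constant steps.

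Several ingredients are borrowed. The construction of $H$ from chains follows Rockafellar's treatment of cyclic monotonicity [12, Theorem 24.8] and Willems' available storage [15]. Passing an error on to fresh coordinates is the idea behind the examples of Güler [8] and Hundal [9]. Fitting a convex function to a trajectory is standard in performance estimation [13]. Section 4 is in the spirit of Kakutani's characterization of Euclidean spaces [10], and it uses a Desargues-type argument similar to that of [7].

Section 2 shows that induced distances are unique and Bregman without any regularity assumption. Section 3 contains the main result. Section 4 proves a local converse in a fixed dimension $n\ge3$, where convergence replaces the efficiency estimate as the hypothesis.

## 2 Induced proximal distances

**Definition 2.1** [3] *A function $d:\mathbb R^n\times\mathbb R^n\to\mathbb R_+\cup\{+\infty\}$ is a **proximal distance**, written $d\in\mathcal D(C)$, if the following holds for each $y\in C$. The function $d(\cdot,y)$ is proper, lsc, convex, level bounded and $C^1$ on $C$; $\operatorname{dom}d(\cdot,y)\subset\overline C$; $\operatorname{dom}\partial d(\cdot,y)\subset C$; and $d(y,y)=0$.*

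We write $v(b,a):=\nabla_1d(b,a)$. Then $v(a,a)=0$, and convexity gives

$$\langle b-a,v(b,a)\rangle\ge d(b,a).\tag{4}$$

For a real-valued convex $f$, relation (1) holds if and only if $x^k\in C$ and

$$-v(x^k,x^{k-1})/\lambda_k\in\partial f(x^k).\tag{5}$$

For a convex $C^1$ function $h$ on $C$, the Bregman distance is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. A *chain* is a finite sequence $a_0,\dots,a_p$ in $C$. Its *gain* at $c$ is

$$\Gamma_c(a_0,\dots,a_p):=\sum_{i=1}^p\langle c-a_i,v(a_i,a_{i-1})\rangle.$$

**Theorem 2.1** *Let $d\in\mathcal D(C)$. Then $d$ has an induced proximal distance if and only if, for every $c\in C$, every chain from $c$ to $c$ has $\Gamma_c\le0$. In that case the induced distance is unique on $C\times C$, it is given by*

$$H(c,a)=\sup\{\Gamma_c(a_0,\dots,a_p)\mid a_0=a,\ a_p=c\},\tag{6}$$

*and $H=D_h$ for a convex $C^1$ function $h$ on $C$.*

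**Remark 2.1** *In particular, every self-proximal distance is Bregman on $C\times C$. Not even measurability of $d$ in its second variable is assumed.*

**Proof of Theorem 2.1.** The condition on chains is necessary, as one sees by summing (2). Assume it, and define $H$ by (6). Placing the step from $c$ to $a$ in front of a chain gives $H(c,a)\le-\langle c-a,v(a,c)\rangle<+\infty$. The chain $(a,c)$ gives $H\ge0$, so $H(c,c)=0$. Placing the step from $a$ to $b$ in front of a chain from $b$ to $c$ gives (2).

Now let $H$ be any induced distance and fix $a\in C$. Using (2) twice,

$$\langle c-b,v(b,a)\rangle\le H(c,a)-H(c,b)\le-\langle c-a,v(a,b)\rangle.$$

Hence $\langle c-a,v(b,a)+v(a,b)\rangle\le\langle b-a,v(b,a)\rangle$ for all $c\in C$. The right side is $o(\|b-a\|)$ as $b\to a$, because $d(\cdot,a)$ is $C^1$. Letting $c$ range over a ball around $a$, we get $v(b,a)+v(a,b)=o(\|b-a\|)$. Therefore, for each $c$,

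$$H(c,a)-H(c,b)=\langle c-a,v(b,a)\rangle+o(\|b-a\|).\tag{7}$$

If $H'$ is another induced distance, (7) shows that $H(c,\cdot)-H'(c,\cdot)$ has derivative zero everywhere. It vanishes at $c$, so $H=H'$.

Likewise, for $c=(1-t)c_0+tc_1$, the function $H(c,\cdot)-(1-t)H(c_0,\cdot)-tH(c_1,\cdot)$ has derivative zero, and so is constant. Fix $y_0\in C$ and put $h=H(\cdot,y_0)$. It follows that $T_a:=h-H(\cdot,a)$ is affine. Since $T_a\le h$ with equality at $a$, the function $h$ is convex and $\nabla T_a\in\partial h(a)$. By (7), $T_a$ is continuous in $a$. A convex function with a continuous selection of subgradients on an open set is $C^1$, and thus $H=D_h$. □

## 3 Efficiency estimates

Throughout this section, $d\in\mathcal D(C)$ is *positive off the diagonal*: $d(x,y)>0$ for distinct $x,y\in C$. On $C^m$ we run IPA with the proximal distance $\sum_{i=1}^md(x_i,y_i)$, whose gradient is still denoted by $v$. The components $x_i\in C$ are called *blocks*.

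**Definition 3.1** *A function $R:C\times C\to\mathbb R_+$ that vanishes on the diagonal is an **efficiency bound** for $d$ if*

$$f(x^k)-f(z)\le\frac1{\sigma_k}\sum_{i=1}^mR(z_i,x_i^0)$$

*for all $m,k\ge1$, all convex $f:\mathbb R^{nm}\to\mathbb R$ with a minimizer $z\in C^m$, all step sizes, and all sequences satisfying (1).*

**Theorem 3.1** *Let $d\in\mathcal D(C)$ be positive off the diagonal. Then $d$ has an efficiency bound if and only if it has an induced proximal distance. In that case the induced distance $D_h$ is an efficiency bound, and every efficiency bound $R$ satisfies $R\ge\frac12D_h$.*

**Remark 3.1** *The factor $\frac12$ cannot be increased: for $d(x,y)=\frac12\|x-y\|^2$, the function $\frac12D_h$ is an efficiency bound [13, Theorem 4.1]. For the entropy, $D_h$ itself is the least efficiency bound (Remark 3.2).*

The next theorem describes what happens in the absence of an induced distance.

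**Theorem 3.2** *Let $d\in\mathcal D(C)$ be positive off the diagonal, and suppose that it has no induced proximal distance.*

*(a) There are $\varepsilon>0$, $K\in\mathbb N$ and a finite set $F\subset C$ with the following property. For every large $m$ there are a polyhedral convex function $f$, a minimizer $z\in F^m$, step sizes, and an IPA sequence whose starting point $x^0\in F^m$ differs from $z$ in at most $K$ blocks, such that for some $k$,*
$$f(x^k)-f(z)\ge\varepsilon m/\sigma_k.$$

*(b) There are $z\in C^{\mathbb N}$, a Lipschitz convex function $f$ on $z+\ell^2$ minimized at $z$, numbers $\lambda>1$, $\eta>0$, $\theta<1$, and an IPA sequence with $\lambda_k=\lambda^k$ whose starting point differs from $z$ in finitely many blocks, such that*
$$\|x^k-z\|\to\infty,\qquad f(x^k)-f(z)\ge\eta\,\sigma_k^{-\theta}\quad\text{for all }k\ge1.$$

The difficulty is that an arbitrary chain is not a trajectory of IPA. By (5) and the decrease of $f$, all iterates after $x^k$ lie in the half-space $\langle\cdot-x^k,v(x^k,x^{k-1})\rangle\ge0$. We will enforce this by adding blocks that leave their optimal position and later return to it. We first show that such round trips can be made almost without loss, however irregular $d$ is.

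An *excursion* consists of distinct points $z,e\in C$, a chain from $z$ to $e$ (the *ascent*), and a chain $e=y_0,\dots,y_r=z$ (the *descent*). Both chains move strictly monotonically along $[z,e]$. We set

$$A:=-\Gamma_z(\text{ascent}),\qquad B:=\Gamma_z(\text{descent}),\qquad Y:=\max_{1\le j\le r}\sum_{i=1}^j\langle z-y_j,v(y_i,y_{i-1})\rangle.$$

By (4), for each step from $a$ to $b$, the function $\langle\cdot,v(b,a)\rangle$ strictly increases in the direction of the step. Hence $A>0$ and $0\le Y\le B$. Let $\kappa\in(0,+\infty]$ be the supremum of $Y/A$ over all excursions.

**Lemma 3.1** *We have $\sup B/A\ge1$ and $\kappa\ge\frac12$.*

**Proof.** Since $Y\le B$, we may assume that $\kappa<+\infty$. Identify a segment $\{x+tu\mid|t|\le2\}\subset C$, where $u\neq0$, with $[-2,2]$. For even $N$, define the positive numbers

$$\alpha_j=\Big\langle u,v\Big(\frac jN,\frac{j-1}N\Big)\Big\rangle,\qquad\beta_j=-\Big\langle u,v\Big(\frac{j-1}N,\frac jN\Big)\Big\rangle.$$

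Take $z=-2$, $e=2$, a one-step ascent, and the descent along the grid. Then $\sum_{j>-N}\beta_j\le Y\le\kappa A$, and $A$ does not depend on $N$. Exchanging $z$ and $e$ bounds $\sum_{j\le N}\alpha_j$ in the same way. So $\sum_{|j|<N}(\alpha_j+\beta_j)$ is bounded.

Next take $z=0$, $e=\frac12$, the ascent along the grid, and the descent $\frac12,\frac14,0$. Here $Y>0$ does not depend on $N$. Thus $\sum_{j=1}^{N/2}\alpha_j\ge2A\ge2Y/\kappa$ stays away from zero.

Let $\psi(t)=\max\{0,\frac34-|t|\}$, and put

$$U_N=\sum_j\psi(j/N)\alpha_j,\qquad W_N=\sum_j\psi(j/N)\beta_j.$$

Then $\max\{U_N,W_N\}$ stays away from zero. Suppose that $W_N\ge U_N$ for infinitely many $N$. The other case is symmetric, with excursions in the opposite direction.

Fix an even $r$. The excursion along the grid with $z=l/N$ and $e=(l+r)/N$ has

$$NA_l=\sum_{i=1}^ri\alpha_{l+i},\qquad NB_l=\sum_{i=1}^r(i-1)\beta_{l+i},\qquad NY_l\ge\frac r2\sum_{i=r/2+1}^r\beta_{l+i}.$$

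Multiply by $\psi(l/N)$ and sum over $l$. Since $\psi$ is Lipschitz and $\sum_{|j|<N}(\alpha_j+\beta_j)$ is bounded, the three right sides become, up to $O(1/N)$,

$$\frac{r(r+1)}2U_N,\qquad\frac{r(r-1)}2W_N,\qquad\frac{r^2}4W_N.$$

Hence $\sup B/A\ge\frac{r-1}{r+1}$ and $\kappa\ge\frac r{2(r+1)}$. Let $r\to\infty$. □

A *motion* is a sequence $(u_t)_{t\in\mathbb Z}$ in some $C^q$ that is constant for $t\le0$ and for $t\ge T$. For $j\ge1$ we put

$$\Phi_u(j):=\sum_{t=1}^T\langle u_{t+j}-u_t,v(u_t,u_{t-1})\rangle.$$

This quantity is additive over the blocks. It is constant for $j\ge T$, and we denote that constant by $\Phi_u(\infty)$.

**Lemma 3.2** *Let $a=a_0,\dots,a_p=c$ be a chain with gain $\Gamma>0$ at $c$, and let $0<\Gamma'<\Gamma$. There are $J\ge1$ and a motion $u$ in which $J$ blocks go from $a$ to $c$ and every other block ends where it starts, such that*
$$\Phi_u(j)>0\quad\text{for all }j\ge1,\qquad\Phi_u(\infty)>J\Gamma'.$$

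**Proof.** Fix $S>\sum_i\max_{i'}|\langle a_{i'}-a_i,v(a_i,a_{i-1})\rangle|$ and $\varepsilon>0$ with $\Gamma-2S\varepsilon>\Gamma'$. By Lemma 3.1 there is an excursion with $A\le(1+\varepsilon)B$. Its descent has $r\ge2$ steps, because $B>0$.

Let $u'$ be the one-block motion that moves from $a_{i-1}$ to $a_i$ at time $ir$. Then $\Phi_{u'}(j)$ equals $0$ for $j<r$, always exceeds $-S$, and equals $\Gamma$ for $j\ge pr$.

Let $u''$ be the one-block motion that performs the ascent, rests for $pr$ units of time, and then performs the descent without pausing. The steps of the descent contribute to $\Phi_{u''}(j)$ a positive amount for every $j\ge1$, and exactly $B$ for $j\ge r$. The steps of the ascent contribute at least $0$ for $j\le pr$, and at least $-A$ for every $j$.

Choose positive integers $J,J'$ with $SJ\le J'B\le2SJ$. Let $u$ consist of $J$ copies of $u'$ and $J'$ copies of $u''$. For $j<r$ we have $\Phi_u(j)>0$. For $r\le j\le pr$ we have $\Phi_u(j)>-SJ+J'B\ge0$. For $j>pr$,

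$$\Phi_u(j)\ge J\Gamma+J'(B-A)\ge J(\Gamma-2S\varepsilon)>J\Gamma'.\qquad\square$$

We also need a device for repairing single steps. Fix distinct $b_0,b_2\in C$ with midpoint $b_1$. A *corrector at time $k$* is a block that is at $b_0$ before time $k$, at $b_1$ at time $k$, and at $b_2$ afterwards. Its component of the minimizer $z$ will be $b_2$. If $y$ is $z$ or an iterate after $x^i$, the corrector contributes to $\langle y-x^i,v(x^i,x^{i-1})\rangle$ the fixed positive number $\langle b_2-b_1,v(b_1,b_0)\rangle$ when $i=k$, and zero otherwise.

**Proposition 3.1** *Let a chain from $a$ to $c$ have gain $\Gamma>0$ at $c$, and let $0<\gamma<\kappa\Gamma$. There are integers $J,K\ge1$ and a finite set $F\subset C$ with the following property. For every $N\ge1$ there are $m\le KN$, a polyhedral convex $f:\mathbb R^{nm}\to\mathbb R$, a minimizer $z\in F^m$, step sizes, and an IPA sequence from $x^0\in F^m$ such that:*

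1. *$JN$ blocks have $(z_i,x_i^0)=(c,a)$, and all but at most $K$ of the others have $x^0_i=z_i$;*
2. *$\sigma_k(f(x^k)-f(z))\ge\gamma JN$ for some $k$.*

**Proof.** *The sequence.* Choose $\Gamma'<\Gamma$ and an excursion on a segment $[z',e']$ with $\gamma/Y<\Gamma'/A$. Take $u$ and $J$ from Lemma 3.2. After replacing $u$ by several copies of itself, we can find an integer $J''$ with

$$J''A<J\Gamma',\qquad J''Y\ge\gamma J.\tag{8}$$

A *reserve* is a block that performs the ascent from $z'$ to $e'$ and then rests. Let $T$ bound the durations of $u$ and of this ascent.

For each $l=0,\dots,N-1$, take one copy of $u$ and $J''$ reserves, all delayed by $l$ units of time. They have all finished at time $k_0=N-1+T$. At times $k_0+1,\dots,k_1$, all reserves perform the descent simultaneously, up to the index that attains the maximum defining $Y$. This defines $x^0,\dots,x^{k_1}$. Let $z$ have component $u_T$ on each copy of $u$, and $z'$ on each reserve.

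Put $w^k=v(x^k,x^{k-1})$. We want

$$\langle y-x^k,w^k\rangle>0\qquad\text{for }1\le k\le k_0\text{ and }y\in\{x^{k+1},\dots,x^{k_1},z\}.\tag{9}$$

Suppose first that $T\le k\le N$. Each $t\in\{1,\dots,T\}$ equals $k-l$ for exactly one delay $l$. So the copies of $u$ contribute $\Phi_u(j)>0$ if $y=x^{k+j}$, and $\Phi_u(\infty)$ if $y=z$. If $y=x^{k+j}$ with $k+j\le k_0$, the reserves contribute a nonnegative amount. In the remaining cases they contribute at least $-J''A$, while the copies of $u$ contribute $\Phi_u(\infty)>J\Gamma'$. Thus (9) follows from (8).

There are fewer than $2T$ other values of $k$. For these, the left side of (9) is bounded below independently of $N$, since boundedly many blocks move at each time and all positions lie in a fixed finite set. Adding a bounded number of correctors therefore gives (9) for every $k$.

*The function.* Let $E$ have component $e'-z'$ on each reserve and $0$ elsewhere. For $k_0<k\le k_1$ we have $x^k=z+s_kE$ with $s_k>0$. For these $k$, set $\lambda_k=-\langle E,w^k\rangle>0$, and define

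$$f(x)=\max\Big\{0,\ \max_{k_0<k\le k_1}\langle z-x,w^k\rangle/\lambda_k\Big\}.$$

Each function in the inner maximum takes the value $s$ at $z+sE$. Hence $f(x^k)=s_k$ and (5) holds for $k>k_0$, while $f(z)=0=\min f$.

Now, for $k=k_0,k_0-1,\dots,1$ in turn, replace $f$ by

$$\max\{f,\ f(x^k)+\langle x^k-\cdot,w^k\rangle/\lambda_k\}.$$

By (9), we can take $\lambda_k>0$ so small that the values at $x^k,\dots,x^{k_1},z$ do not change. As the function only increases, its subgradients at these points are preserved. Moreover (5) now holds at $k$.

At the end we have an IPA sequence for a function minimized at $z$, and

$$\sigma_{k_1}f(x^{k_1})\ge s_{k_1}\sum_{k>k_0}\lambda_k=\sum_{k>k_0}\langle z-x^{k_1},w^k\rangle=NJ''Y\ge\gamma JN.\qquad\square$$

**Proof of Theorem 3.1.** If $H$ is an induced distance for $d$, then $\sum_iH(x_i,y_i)$ is one for $\sum_id(x_i,y_i)$. So $H$ is an efficiency bound by (3).

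Conversely, let $R$ be an efficiency bound, and consider a chain from $a$ to $c$ with gain $\Gamma>0$ at $c$. For $0<\gamma<\kappa\Gamma$, Proposition 3.1 gives

$$\gamma JN\le JN\,R(c,a)+K\max_{F\times F}R\qquad\text{for all }N.$$

Hence $\kappa\Gamma\le R(c,a)$. Since $R(c,c)=0$, no chain from $c$ to $c$ has positive gain at $c$. By Theorem 2.1, $d$ has an induced distance $D_h$. By (6) and Lemma 3.1, $R\ge\kappa D_h\ge\frac12D_h$. □

**Remark 3.2** *Let $d(x,y)=x\log(x/y)-x+y$ on $(0,\infty)$, and take $z=1$ and $0<e<s<1$. Fine ascents have $A$ arbitrarily close to $e-1-\log e$. The descent $e,s,1$ has $Y=(1-s)\log(s/e)$. Letting $e\to0$ and then $s\to0$ gives $\kappa\ge1$. So every efficiency bound is at least $d$.*

**Proof of Theorem 3.2.** By Theorem 2.1, some chain from a point $c$ to itself has positive gain at $c$. Part (a) is Proposition 3.1 with $a=c$ and $N=\lfloor m/K\rfloor$, padded with blocks on which $f$ does not depend.

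For (b), take the motion $u$ of Lemma 3.2, which now satisfies $u_0=u_T$. Choose $\rho>1$ so close to $1$ that

$$\Phi^\rho(j):=\sum_{t=1}^T\rho^{-t}\langle u_{t+j}-u_t,v(u_t,u_{t-1})\rangle>0\qquad\text{for all }j\ge1.$$

These are finitely many conditions. For every $l\ge0$, take $\lceil\rho^l\rceil$ copies of $u$ delayed by $l$, and let $z$ have component $u_T$ on each of them. Then $\|x^k-z\|\to\infty$. Each $w^k=v(x^k,x^{k-1})$ has finite support, and for $k\ge T$,

$$\langle x^{k+j}-x^k,w^k\rangle=\rho^k\Phi^\rho(j)+O(1)\qquad\text{uniformly in }j.$$

After adding finitely many correctors, there are $\eta,M>0$ such that for all $k\ge1$:

- $\langle y-x^k,w^k\rangle\ge\eta\rho^k$ if $y$ is $z$ or a later iterate;
- $\langle y-x^k,w^k\rangle\ge-M\rho^k$ if $y$ is any iterate;
- $\|w^k\|\le M\rho^k$.

Put $\beta=1+M/\eta$ and $\lambda=\rho\beta$, and define

$$f(x)=\max\Big\{0,\ \sup_{k\ge1}\big[\eta\beta^{-k}+\lambda^{-k}\langle x^k-x,w^k\rangle\big]\Big\}.$$

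The $k$-th bracket is $M$-Lipschitz. It is nonpositive at $z$ and at later iterates, and at most $\eta\beta^{-(k-1)}$ at earlier ones. Hence $f(z)=0$, $f(x^k)=\eta\beta^{-k}$ for $k\ge1$, and (5) holds, which implies (1) by convexity. Since $\sigma_k\ge\lambda^k$, the claim follows with $\theta=\log\beta/\log\lambda<1$. □

We now apply Theorem 3.1 to the classical kernels.

**Corollary 3.1** *Let $C=(0,\infty)$. Let $\varphi$ be convex and $C^2$ on $C$, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. In each case below, suppose that $d\in\mathcal D(C)$.*

*(a) The distance $d(x,y)=y\varphi(x/y)$ has an efficiency bound if and only if $1-1/t\le\varphi'(t)\le\log t$ for all $t>0$.*

*(b) The distance $d(x,y)=y^2\varphi(x/y)$ has an efficiency bound if and only if $\frac12(t-1/t)\le\varphi'(t)\le t-1$ for all $t>0$. For the logarithmic-quadratic kernel $\frac\nu2(t-1)^2+\mu(t-1-\log t)$, with $\mu,\nu>0$ and $\mu+\nu=1$, this means $\nu\ge\mu$.*

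**Proof.** By (7), the only possible induced distance is $c\log(c/a)-c+a$ in case (a), and $\frac12(c-a)^2$ in case (b). With $t=b/a$, inequality (2) reads, respectively,

$$(c-b)\varphi'(t)\le c\log t+a-b,\qquad a(c-b)\varphi'(t)\le c(b-a)+\tfrac12(a^2-b^2).$$

Both are affine in $c\in(0,\infty)$. Comparing the slopes and the values at $c=0$ gives the stated conditions. For the logarithmic-quadratic kernel, the upper bound always holds, and $t\varphi'(t)-\frac12(t^2-1)=(\nu-\frac12)(t-1)^2$. □

Restrictions of this form appear in [3, 4, 14] as sufficient conditions.

## 4 Convergence in a fixed dimension

In this section no blocks are added and no rate is assumed. We suppose that $d\in\mathcal D(C)$ is continuous on $C\times C$ and that each $d(\cdot,y)$ is strictly convex on $C$. Given convex functions $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ with a common minimizer, the *cyclic proximal algorithm* applies (1), with $\lambda_k=1$, to $f_1,\dots,f_p,f_1,\dots$ in turn.

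**Theorem 4.1** *Let $n\ge3$ and let $d$ be as above. The following are equivalent.*

*(a) Each point of $C$ has a neighborhood $U$ such that the cyclic proximal algorithm converges to a common minimizer whenever $x^0\in U$ and the $f_i$ have a common minimizer in $U$.*

*(b) There is a strictly convex $C^1$ function $h$ on $C$ such that each point of $C$ has a neighborhood $U$ with the following property. For all distinct $a,b\in U$ there is $\mu>0$ with*

$$\forall c\in U,\qquad\mu\,\langle c-b,v(b,a)\rangle\le D_h(c,a)-D_h(c,b).\tag{10}$$

**Remark 4.1** *The factor $\mu$ reflects the fact that multiplying $d(x,y)$ by a positive function of $y$ only changes the step sizes. Condition (b) does not make the algorithm a Bregman method, as the logarithmic-quadratic kernel shows. The proof of (a)⇒(b) uses only the absence of nonconstant periodic sequences. Hence (b) holds as soon as IPA is strictly Fejér monotone with respect to any function on $C\times C$ that does not depend on $f$.*

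**Remark 4.2** *The theorem fails on $C=\mathbb R^2$. Take $d(x,y)=\|x-y\|_\alpha^\alpha$ with $1<\alpha<\infty$ and $\alpha\ne2$, and let $\alpha'$ be the conjugate exponent. A sum of two terms keeps its sign when $t\mapsto|t|^{\alpha'-1}\operatorname{sign}t$ is applied to each term. Hence $\langle c-b,v(b,a)\rangle$ has the sign of the derivative of $\|c-\cdot\|_{\alpha'}^{\alpha'}$ at $b$ in the direction $a-b$. Every nontrivial step therefore decreases $\|c-x^k\|_{\alpha'}$, and (a) follows as in the proof below. If (b) held, following a spiral by short steps would give $D_h(c,b)<D_h(c,a)$ for all $a,b,c$ near $0$ with $0<\|c-b\|_{\alpha'}<\|c-a\|_{\alpha'}$. The bisectors of $\|\cdot\|_{\alpha'}$ would then be lines, which happens only for Euclidean norms [11, Section 8.2].*

We will show that, for nearby points $a,b$, the solutions $c$ that allow the algorithm to travel from $a$ to $b$ form a half-space, outside a small ball. We then recover $h$ from these half-spaces.

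The map $v$ is continuous on $C\times C$ by [12, Theorem 25.7]. For $a\ne b$, let

$$\ell_{ab}(c)=\langle c-b,v(b,a)\rangle/\|v(b,a)\|,\qquad\text{so that}\quad\ell_{ab}(a)<0=\ell_{ab}(b).$$

For $c\in\mathbb R^n$ we write $a\to_cb$ if $\ell_{ab}(c)>0$. We write $a\prec_cb$ if a chain of one or more such steps leads from $a$ to $b$. Both conditions are open in $(a,b,c)$.

For a hyperplane $L$ meeting $C$, let $P_La\in C$ be the minimizer of $d(\cdot,a)$ on $L$. By continuity and strict convexity, $P_La$ is continuous in $(L,a)$. In particular, $P_La-a\to0$ when $\operatorname{dist}(a,L)\to0$ and $a$ stays in a compact subset of $C$. If $\ell$ is affine with unit gradient, $\ell(a)<0$ and $b=P_{\{\ell=0\}}a$, then $\ell_{ab}=\ell$.

Suppose that $a_0\to_c\dots\to_ca_p=a_0$. The functions $f_i=\max\{0,\langle a_i-\cdot,v(a_i,a_{i-1})\rangle\}$ are minimized at $c$, and by (5) the algorithm runs through this chain forever. Condition (a) excludes this locally. Until the end of Proposition 4.2 we assume (a), take an arbitrary point of $C$ as the origin, and rescale so that

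$$a\not\prec_ca\qquad\text{for all }a,c\in\mathbb B_3\subset C.\tag{11}$$

Here $\mathbb B_r$ is the open ball of radius $r$ about $0$.

**Lemma 4.1** *Let $a\ne b$ lie in $\mathbb B_1$ and in an affine subspace $F$. Let $\xi,\xi'$ be the normalized gradients of the restrictions of $\ell_{ab},\ell_{ba}$ to $F$. Then $\|\xi+\xi'\|\le2\|a-b\|$.*

**Proof.** Suppose $s=\|\xi+\xi'\|>0$, and let $c=a+(\xi+\xi')/s$. Then $\langle\xi',c-a\rangle=s/2$, so $b\to_ca$. By (11), $0\ge\langle\xi,c-b\rangle\ge s/2-\|a-b\|$. □

**Lemma 4.2** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. If a chain starts in $\mathbb B_\delta$, and all its functions $\ell_{a_{i-1}a_i}$ are within $\delta$ on $\mathbb B_3$ of a single form $\langle\xi,\cdot\rangle$ with $\|\xi\|=1$, then the chain stays in $\mathbb B_\varepsilon$.*

**Proof.** Otherwise, take counterexamples with $\delta_k\to0$, starting points $a_0^k$ and vectors $\xi_k$. Let $y_k$ be the first point outside $\mathbb B_\varepsilon$. Its predecessor is within $2\delta_k$ of the hyperplane onto which it is projected, so $\|y_k\|\to\varepsilon$.

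Along a subsequence, $y_k\to y$ and $\xi_k\to\xi$, with $\langle\xi,y\rangle=0$. By (4), $y\to_{-y}0$. Hence $y\to_c0$ for $c=-y+t\xi$ and a small $t>0$. For large $k$ we then have $a_0^k\prec_cy_k\to_ca_0^k$, contrary to (11). □

Let $a\ne b$ lie in $\mathbb B_{1/10}$, and put $w=b-a$ and $L=\{\ell_{ab}=0\}$. For $q\in L$, the number $\ell_{ba}(q+tw)$ has the sign of $g(q)-t$, where $g$ is affine on $L$ and $g(b)=-1$. By (11), $g\le0$ on the unit ball of $L$ about $b$. By symmetry about $b$, $g\ge-2$ there. Thus, for $q\in L$ with $\|q-b\|\le1$,

$$a\to_{q+tw}b\ \text{ if }t>0,\qquad b\to_{q+tw}a\ \text{ if }t<-2.\tag{12}$$

The next lemma closes the gap between these two ranges.

**Lemma 4.3** *For every $r\in(0,1]$ there is $\delta>0$ with the following property. Let $a\ne b$ lie in $\mathbb B_\delta$, let $u_1,\dots,u_{n-1}$ be an orthonormal basis of $L-b$, and let $L'$ be the affine hull of the points $b+ru_j$. There is an affine function $\beta$ on $L'$ such that, for all $q\in L'$,*

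$$a\prec_{q+tw}b\ \text{ if }t>\beta(q),\qquad b\prec_{q+tw}a\ \text{ if }t<\beta(q).$$

**Proof.** We take $\varepsilon$ small in terms of $r$ and $n$, and then $\delta$ small in terms of $\varepsilon$.

*Rotating a hyperplane.* Write points as $b+\sum_jy_jru_j+tw$. For $s\in Q=[-3,3]^{n-1}$ and $\theta\in[0,1]$, consider the affine function

$$g_{s,\theta}=t-\sum_js_jy_j+(1-\theta)\Big(1-\sum_jy_j\Big).$$

Its zero set $\Pi(s,\theta)$ is the hyperplane through $a+\theta w$ and the points $c_j(s)=b+ru_j+s_jw$. Let $M(s)$ be the affine hull of the $c_j(s)$.

We have $c_j(s)-(a+\theta w)=ru_j+O(\delta)$, with two consequences. First, $\sum_j|y_j|\le\frac12$ on $\Pi(s,\theta)\cap\mathbb B_\varepsilon$. Second, $\hat g_{s,\theta}=g_{s,\theta}/\|\nabla g_{s,\theta}\|$ is within $O(\delta)$ of $\ell_{ab}$ on $\mathbb B_3$. The sign is correct by continuity, since $\hat g_{0,1}=\ell_{ab}$.

For $N\ge1$, put $a_0=a$ and $a_i=P_{\Pi(s,i/N)}a_{i-1}$ for $1\le i\le N$. If $a_{i-1}\in\mathbb B_\varepsilon$, then

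$$g_{s,i/N}(a_{i-1})=-\frac1N\Big(1-\sum_jy_j\Big)\in\Big[-\frac3{2N},0\Big),$$

so $\ell_{a_{i-1}a_i}=\hat g_{s,i/N}$. By induction and Lemma 4.2, the chain stays in $\mathbb B_\varepsilon$. Its steps tend to zero uniformly as $N\to\infty$. Its endpoint $b_N(s):=a_N\in\Pi(s,1)$ is continuous in $s$.

Suppose that $s^N\to s$ along a subsequence, and let $c\in M(s)+\tau w$ with $\tau\ne0$. Then $g_{s,\theta}(c)=\tau$ for all $\theta$. So for large $N$, the numbers $\ell_{a_{i-1}a_i}(c)$ have the sign of $\tau$ and stay away from zero. By Lemma 4.1, $\ell_{a_ia_{i-1}}(c)+\ell_{a_{i-1}a_i}(c)\to0$ uniformly. Therefore, for large $N$,

$$a\prec_cb_N(s^N)\ \text{ if }\tau>0,\qquad b_N(s^N)\prec_ca\ \text{ if }\tau<0.\tag{13}$$

It now suffices to find, for all large $N$, a point $s^N\in Q$ with $b_N(s^N)=b$. Indeed, for a cluster point $s$, the set $M(s)$ is then the graph of the required $\beta$.

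*Hitting $b$.* Suppose that $b\notin b_N(Q)$ for infinitely many $N$. For such $N$, let $\xi(s)$ be the normalized gradient of the restriction of $\ell_{b\,b_N(s)}$ to $\Pi(s,1)$. Brouwer's theorem gives a fixed point $s^N$ of

$$s\mapsto\operatorname{proj}_Q\big(s+(\langle\xi(s),u_j\rangle)_j\big).$$

The unit vector $\xi=\xi(s^N)$ is within $O(\delta)$ of $L-b$. So some $j$ has $|\langle\xi,u_j\rangle|\ge1/(2\sqrt n)$, and then $s^N_j=3\operatorname{sign}\langle\xi,u_j\rangle$. Pass to a subsequence along which $j$ and this sign are constant, $s^N\to s$, and $b_N:=b_N(s^N)\to b^*$.

Suppose $s_j=3$. Then $\langle\xi,c_j(s^N)-b_N\rangle\ge r/(4\sqrt n)$. If $b^*\ne b$, the restriction of $\ell_{bb^*}$ to $\Pi(s,1)$ is nonconstant, so passing to the limit gives $b\to_{c_j(s)}b^*$. Take $c=c_j(s)-\tau w$ with $\tau>0$ small. By (12), $a\to_cb$, and hence $a\prec_cb^*$ whether or not $b^*=b$. By openness, $a\prec_cb_N$ for large $N$. Together with (13), this contradicts (11).

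Suppose $s_j=-3$. By Lemma 4.1, the normalized gradient $\xi'$ of the restriction of $\ell_{b_Nb}$ is within $4\varepsilon$ of $-\xi$. So $\langle\xi',c_j(s^N)-b\rangle\ge r/(4\sqrt n)$, and either $b^*=b$ or $b^*\to_{c_j(s)}b$. For $c=c_j(s)+\tau w$ with $\tau>0$ small, (12) gives $b^*\prec_ca$. Hence $b_N\prec_ca$ for large $N$, and (13) again contradicts (11). □

**Proposition 4.1** *For every $\eta\in(0,\frac14]$ there is $\delta>0$ with the following property. For all distinct $a,b\in\mathbb B_\delta$ there is an affine function $A_{ab}$ with unit gradient such that $A_{ab}(b)\ge0$, $A_{ab}$ has a zero in $\mathbb B_{5\delta}$, and for all $\|c\|\ge\eta$,*

$$A_{ab}(c)>0\Rightarrow a\prec_cb,\qquad A_{ab}(c)<0\Rightarrow b\prec_ca.$$

**Proof.** Put $\rho=\eta/(2n)$. Lemma 4.3, with $r=\rho\sqrt{n-1}$ and $r=2\rho\sqrt{n-1}$, provides a function $\beta$ on each hyperplane of $L$ at distance $\rho$ or $2\rho$ from $b$. By (11) and (12), within distance $1$ of $b$ these functions take values in $[-2,0]$ and agree at common points.

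Let $\Delta\subset L$ be a regular simplex centered at $b$ with inradius $2\rho$. It lies within distance $1$ of $b$. Let $\bar\beta$ be the affine function on $L$ that has the given values at the vertices of $\Delta$. It agrees with $\beta$ on every facet.

Since $\dim L\ge2$, each hyperplane of $L$ at distance $\rho$ from $b$ is affinely spanned by its intersection with the boundary of $\Delta$. So $\beta=\bar\beta$ on it. These hyperplanes cover $\{q\in L\mid\|q-b\|\ge\rho\}$.

Let $A_{ab}$ be the normalization of $q+tw\mapsto t-\bar\beta(q)$. The two implications hold for $c=q+tw$ with $\|q-b\|\ge\rho$. If $\|q-b\|<\rho$, then $\bar\beta(q)\in[-2,0]$. In that case $\|c\|\ge\eta$ forces $|t|>2$ when $\delta$ is small, so (12) applies. The remaining assertions follow from $\bar\beta(b)\in[-2,0]$. □

Fix $\eta=\frac14$ and a small $\delta$, and let $\Sigma=\{\frac12<\|c\|<2\}$. We use the following elementary fact.

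(S) *Two nonconstant affine functions that have zeros in $\mathbb B_1$, and never take strictly opposite signs on $\Sigma$, are positively proportional.*

Indeed, each must vanish on the part of the other's zero set that lies in $\Sigma$.

By (11) and (S), $A_{ab}$ is unique and $A_{ba}=-A_{ab}$. In particular $A_{ab}(a)\le0$. Since $\prec_c$ is open, (S) also shows that every limit of functions $A_{a_kb_k}$ with $(a_k,b_k)\to(a,b)$, $a\neq b$, equals $A_{ab}$. Thus $A$ is continuous off the diagonal. Moreover,

$$\|\nabla A_{ab}-\nabla\ell_{ab}\|\le2\|a-b\|.\tag{14}$$

Otherwise $\ell_{ab}(c)>0>A_{ab}(c)$ at the point $c$ at distance $1$ from $b$ in the direction $\nabla\ell_{ab}-\nabla A_{ab}$.

Finally, for distinct $x,y,z\in\mathbb B_\delta$,

$$|\langle\nabla A_{xy},\nabla A_{yz}\rangle|\le\tfrac9{10}\quad\Longrightarrow\quad A_{xz}\in\mathbb R_+A_{xy}+\mathbb R_+A_{yz}.\tag{15}$$

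To see this, note that the common zero set of $A_{xy}$ and $A_{yz}$ has dimension $n-2\ge1$ and passes within $O(\delta)$ of $0$. Hence it meets $\Sigma$. On $\Sigma$, transitivity and (11) give $A_{xz}\ge0$ where both functions are positive, and $A_{xz}\le0$ where both are negative. So $A_{xz}$ vanishes on their common zero set, and it is a combination of them with nonnegative coefficients.

**Proposition 4.2** *On some ball about $0$ there is a strictly convex $C^1$ function $h$ whose tangent affine functions $T_x$ have the following property: for $x\ne y$, $T_y-T_x$ is a positive multiple of $A_{xy}$.*

**Proof.** *Three base points.* Take orthonormal vectors $u_1,u_2,u_3$. For $0<t_i\le t_0$, with $t_0$ small, let $e_i=P_{\{\langle u_i,\cdot\rangle=t_i\}}0\in\mathbb B_\delta$ and $E_i=A_{0e_i}$. By (14), $\|\nabla E_i-u_i\|<\frac1{20}$.

For $j=2,3$, (15) gives $A_{e_1e_j}=\alpha_jE_j-\alpha_j'E_1$, with nonnegative coefficients that are continuous in $(t_1,t_j)$. By continuity of $A$, the pair $(\alpha_j,\alpha_j')$ tends to $(1,0)$ as $t_1\to0$, and to $(0,1)$ as $t_j\to0$. Choose $t_1$ so that $\alpha_j>\alpha'_j$ at $t_j=t_0$ for both $j$. Then choose $t_j$ so that $\alpha_j=\alpha_j'$.

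Now apply (15) to $(e_2,e_1,e_3)$ and to $(e_2,0,e_3)$. We find that $A_{e_ie_j}$ is a positive multiple of $E_j-E_i$ for all $i\ne j$.

*The functions $T_x$.* Let $\Omega$ be the connected component of $0$ in the open set

$$\{x\in\mathbb B_\delta\setminus\{e_1,e_2,e_3\}\mid\|\nabla A_{xe_i}-u_i\|<\tfrac1{20}\text{ for }i=1,2,3\}.$$

For $x\in\Omega$, (15) gives $E_j-E_i=\beta_{ij}A_{xe_j}-\beta_{ji}A_{xe_i}$. The coefficients are continuous in $x$, and comparing gradients shows that they lie in $[\frac12,\frac32]$. Sum over $(i,j)=(1,2),(2,3),(3,1)$. Since the $A_{xe_j}$ are linearly independent, $\beta_{ij}=:\beta_j(x)$ does not depend on $i$. Hence

$$T_x:=E_j-\beta_j(x)A_{xe_j}$$

does not depend on $j$. It is bounded and continuous in $x$, and $T_0=0$.

Let $x\ne y$ lie in $\Omega$. Label the indices so that $|\langle\nabla A_{xy},u_i\rangle|$ is largest for $i=3$. Then $A_{xy},A_{xe_1},A_{xe_2}$ are linearly independent, and (15) applies to $(y,x,e_i)$ for $i=1,2$. For both values of $i$,

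$$T_y-T_x=\beta_i(x)A_{xe_i}-\beta_i(y)A_{ye_i}\in\mathbb R_+A_{xy}+\mathbb RA_{xe_i}.$$

Therefore $T_y-T_x\in\mathbb R_+A_{xy}$, and in particular $T_y(y)\ge T_x(y)$. So $T_x$ supports the convex function $h=\sup_{y\in\Omega}T_y$ at $x$. As $T$ is continuous, $h$ is $C^1$ on $\Omega$.

*Strict convexity.* It remains to show that $T$ is injective. Suppose that $T_x=T_y$ with $x\neq y$, and let $F=\{z\in\Omega\mid T_z=T_x\}$. Since $h=T_x$ on $[x,y]$, the set $F$ is infinite.

Let $z\in F$ be a limit of points $z_k\in\Omega\setminus F$. Then $A_{z'z_k}$ is the same for all $z'\in F$, so $A_{z'z}$ is the same for all $z'\in F\setminus\{z\}$. Three such points $z_1,z_2,z_3$ would give

$$A_{z_1z_2}=A_{z_3z_2}=-A_{z_2z_3}=-A_{z_1z_3}=A_{z_3z_1}=A_{z_2z_1}=-A_{z_1z_2},$$

which is absurd. So $F$ has at most two boundary points in $\Omega$. Removing them does not disconnect $\Omega$, and hence $F=\Omega$.

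Thus $A_{xe_i}=E_i$ throughout $\Omega$. It follows that $\Omega$ is closed in the connected set $\mathbb B_\delta\setminus\{e_1,e_2,e_3\}$, and so equals it. Letting $x\to e_1$ gives $A_{e_1e_2}=E_2$. This is impossible, because $A_{e_1e_2}$ is a multiple of $E_2-E_1$. □

**Proof of Theorem 4.1.** (a)⇒(b). Call a strictly convex $C^1$ function on an open convex subset of $C$ a *kernel* if, for each $x$ in its domain and each $\eta>0$, all $a,b$ close enough to $x$ satisfy

$$\|c-x\|\ge\eta,\quad T_b(c)>T_a(c)\quad\Longrightarrow\quad a\prec_cb.\tag{16}$$

The function of Proposition 4.2 is a kernel. Indeed, by (S), Proposition 4.1 applied at $x$ produces the same functions $A_{ab}$, up to a positive factor. So kernels exist near every point of $C$.

Let $h,\tilde h$ be kernels near the same point. By (11) and (S), near that point,

$$\nabla\tilde h(b)-\nabla\tilde h(a)=\nu(a,b)\,(\nabla h(b)-\nabla h(a))\qquad\text{with }\nu(a,b)>0.$$

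The three values of $\nu$ coincide on any triple whose images under $\nabla h$ are not collinear. The map $\nabla h$ is continuous and injective, hence open, so $\nu$ is constant. Kernels are thus locally unique up to a positive factor and an affine summand. Their germs form a covering space of the simply connected set $C$, so there is a kernel $h$ on all of $C$.

Fix a point of $C$ and normalize as in (11). Choose a ball $U\subset\mathbb B_1$ about $0$ such that

$$D_h(c,x)<m(c):=\min_{\|y\|=1}D_h(c,y)\qquad\text{for all }c,x\in U.$$

The function $D_h(c,\cdot)$ strictly increases along rays from $c$. So the direction of $x-c$ and the value $D_h(c,x)$ identify $\{0<D_h(c,\cdot)<m(c)\}$ homeomorphically with $S^{n-1}\times(0,m(c))$.

Let $a,b,c\in U$ satisfy $a\to_cb$, so that $c\ne a$. Suppose that $D_h(c,b)>D_h(c,a)$. Then some path from $b$ to $a$ avoids $c$ and strictly decreases $D_h(c,\cdot)$. By (16), a fine subdivision of this path gives $b\prec_ca$, contrary to (11).

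So the affine function $T_b-T_a=D_h(\cdot,a)-D_h(\cdot,b)$ is nonnegative on $U\cap\{\ell_{ab}>0\}$. The Lagrange multiplier theorem gives (10) with some $\mu\ge0$. Taking $c=a$ shows that $\mu>0$.

(b)⇒(a). Let $U$ be an open neighborhood as in (b). The difference of the two sides of (10) is affine in $c$, nonnegative on $U$, and positive at $c=b$. So (10) is strict throughout $U$.

Choose a closed ball $K\subset U$ about the given point such that $\{x\in C\mid d(x,a)\le d(c,a)\}\subset U$ for all $a,c\in K$. Let $c\in K$ minimize $f_i$, and let $b$ be the corresponding proximal point of $a\in K$. Then $d(b,a)\le d(c,a)$, so $b\in U$. By (5), $\langle c-b,v(b,a)\rangle\ge0$. Hence

$$D_h(c,b)<D_h(c,a)\qquad\text{unless }b=a.\tag{17}$$

Suppose that $x^0$ and a common minimizer $c$ are close enough to the center of $K$. Then $\{D_h(c,\cdot)\le D_h(c,x^0)\}\subset K$, and by (17) the iterates stay in this set. Let $\bar x$ be a cluster point of $(x^{kp})_k$. The proximal maps are continuous, so a full cycle from $\bar x$ leaves $D_h(c,\cdot)$ unchanged. By (17), every step fixes $\bar x$, which is therefore a common minimizer. Applying (17) with $c=\bar x$ gives $D_h(\bar x,x^k)\to0$, and so $x^k\to\bar x$. □
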